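# A Short Proof of Private Regret Bounds in Episodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret theorems of Chowdhury and Zhou (2021) for differentially private policy optimization (PO) and value iteration (VI) in tabular Markov decision processes (MDPs). We prove both theorems for the same algorithms, with the same bonuses and under the same assumption. One identity accounts for all the privacy noise, and one telescoping product bounds the sum of the bonuses. The only probabilistic inequalities used are Markov's and Hoeffding's for independent variables. The resulting bounds have explicit constants and slightly smaller lower-order terms, and they give regret guarantees under joint and local differential privacy.

## 1 Introduction

A reinforcement learning (RL) agent that recommends treatments or products learns from the people it serves, and its decisions can expose their data. *Differential privacy* limits this exposure. Under joint differential privacy (JDP), a trusted agent hides each user from all the others. Under local differential privacy (LDP), users randomize their data before the agent sees it.

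Chowdhury and Zhou (2021), henceforth CZ, treat both models together. Their algorithms Private-UCB-PO and Private-UCB-VI see only noisy counts, and their Theorems 3.2 and 4.2 bound the regret in terms of the noise level. The proofs carry four confidence bounds through the noise, one at a time, and then use a different martingale argument for each algorithm. It is natural to ask how much of this is needed.

| Step | Proof of CZ | This paper |
|---|---|---|
| Sampling error | Two Hoeffding bounds and an $L_1$ deviation inequality | One Hoeffding bound |
| Privacy noise | Four perturbation computations | One identity |
| Comparison with the optimal policy (PO) | Extended value difference lemma, mirror descent | One-line recursion, exponential weights |
| Summing over episodes | Two Freedman-type bounds (PO), Azuma (VI), two pigeonhole sums | One telescoping product |
| Correction term (VI) | Empirical Bernstein, then AM–GM | One binomial moment |

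*Table 1: Ingredients of the two proofs.*

**Contributions.**

- We estimate a whole private Bellman backup at once (Lemma 3.1). This gives optimism and the one-step error for both algorithms, even when the private transition estimates have negative entries.
- We bound the expected inverse visit counts by applying Markov's inequality to a product that telescopes (Lemma 3.2). This replaces both the martingale deviation bound and the pigeonhole step of the usual analysis.
- We deduce both theorems of CZ (Theorems 3.3 and 4.2) and their consequences for JDP and LDP. No lemma of CZ is used.

**Related work.** Private regret minimization in tabular MDPs was introduced by Vietri et al. (2020) for JDP and by Garcelon et al. (2021) for LDP. Qiao and Wang (2023) obtain a sharper leading term, and Richard (2026) improves the LDP rate for time-homogeneous MDPs. Both change the algorithm and the privacy mechanism, so they do not reprove the theorems considered here.

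The shortest alternative route we know is to add the perturbation estimates of CZ to a streamlined non-private analysis, such as those of Cai et al. (2020), Neu and Pike-Burke (2020) or Agarwal et al. (2022). For a high-probability bound, that route still needs a martingale deviation inequality and pigeonhole sums, as well as Bernstein's inequality for the VI rate. Existing bounds on expected inverse counts also concentrate first and sum afterwards (Dann et al., 2017; Jin et al., 2020; Efroni et al., 2021, Lemma 22).

We keep the standard outline of an optimistic analysis and borrow the following ideas.

- Concentration at $V^*$ and the $(1+1/H)$ recursion are due to Azar et al. (2017).
- Running exponential weights at each state goes back to Even-Dar et al. (2009). Cai et al. (2020) and Efroni et al. (2020) combined it with optimism.
- A union bound over the vertices of a cube is the idea behind the inequality of Weissman et al. (2003).
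- Lemma 4.1 is a Chernoff bound with a fixed parameter. Lee and Oh (2025) use Freedman's inequality in a similar form.
- The product in Lemma 3.2 is the diagonal case of the determinant identity behind the elliptical potential lemma (see Abbasi-Yadkori et al., 2011). Dividing factors by their conditional means is a classical martingale construction. We have not seen the two combined for this purpose.

## 2 Problem formulation

### 2.1 Episodic MDPs and regret

There are $S$ states, $A$ actions and $K$ episodes of $H$ steps, and $T=KH$. Every episode starts from the fixed state $s_1$. Playing $a$ in state $s$ at step $h$ produces a cost in $[0,1]$ with mean $c_h(s,a)$ and a next state with law $P_h(\cdot|s,a)$. We realize the process in the usual way: each triple $(h,s,a)$ has its own i.i.d. list of (cost, next state) pairs, and its $j$-th visit reads the $j$-th entry.

Write $P_hf(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$. The values of a policy $\pi$ satisfy
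$$Q_h^\pi=c_h+P_hV_{h+1}^\pi,\qquad V_h^\pi(s)=\sum_a\pi_h(a|s)Q_h^\pi(s,a),\qquad V^\pi_{H+1}=0 .$$
The optimal values satisfy $Q_h^*=c_h+P_hV_{h+1}^*$ and $V_h^*(s)=\min_aQ_h^*(s,a)\le V_h^\pi(s)$. All values at step $h$ lie in $[0,H-h+1]$.

In episode $k$ the agent plays a policy $\pi^k$ determined by the past $\mathcal F_{k-1}$, which includes all privacy noise drawn so far. Its regret is
$$\mathcal R(T)=\sum_{k=1}^K\big(V_1^{\pi^k}-V_1^*\big)(s_1).$$
Let $w_h^k$ be the law of the state–action pair at step $h$ under $\pi^k$, and write $\langle w_h^k,\phi\rangle=\sum_{s,a}w_h^k(s,a)\phi(s,a)$. Throughout, $\delta\in(0,1]$ and
$$L=\ln(4SAT/\delta)>1 .$$
The notation $\widetilde O$ hides powers of $L$.

### 2.2 Privacy in episodic RL

Each episode belongs to one user, identified with her responses to the agent's actions. Call two laws *$\varepsilon$-close* if the probabilities they give to any event differ by a factor of at most $e^\varepsilon$.

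**Definition 2.1 (JDP).** An agent is $\varepsilon$-JDP if, for any two user sequences that differ only in user $k$, the joint laws of the actions given to the other users are $\varepsilon$-close.

**Definition 2.2 (LDP).** A randomized map on trajectories is $\varepsilon$-LDP if its output laws on any two trajectories are $\varepsilon$-close.

## 3 Private policy optimization

This section states the two lemmas shared by both algorithms and the PO theorem. Complete proofs are in Appendix A.

Let $N_h^k(s,a)$ be the number of visits to $(h,s,a)$ before episode $k$. Let $C_h^k(s,a)$ be their total cost, and let $N_h^k(s,a,s')$ be the number that led to $s'$. A *Privatizer* releases noisy versions of these counts, marked with tildes.

**Assumption 1 (Accuracy of the counts).** For given numbers $E_1=E_{\varepsilon,\delta,1}$ and $E_2=E_{\varepsilon,\delta,2}$, the following event $\mathcal E$ has probability at least $1-\delta$: for all $(k,h,s,a,s')$,
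$$|\widetilde N_h^k(s,a)-N_h^k(s,a)|\le E_1,\quad |\widetilde C_h^k(s,a)-C_h^k(s,a)|\le E_1,\quad |\widetilde N_h^k(s,a,s')-N_h^k(s,a,s')|\le E_2 .$$

We drop the indices $(k,h,s,a)$ when they are fixed, so that $N=N_h^k(s,a)$ and $N(s')=N_h^k(s,a,s')$. Both algorithms form the estimates and the bonus
$$D=\max\{1,\widetilde N+E_1\},\qquad \widetilde c=\frac{\widetilde C}{D},\qquad \widetilde P(s')=\frac{\widetilde N(s')}{D},\qquad \beta=\frac{\alpha}{\sqrt D}+\frac{\Gamma}{D},$$
where $\Gamma=3E_1+H(SE_2+2E_1)$. Starting from $\widetilde V_{H+1}^k=0$, they compute
$$q_h^k=\widetilde c_h^k+\widetilde P_h^k\widetilde V_{h+1}^k-\beta_h^k,\qquad \widetilde Q_h^k=\min\{H-h+1,\max\{0,q_h^k\}\},$$
and $\widetilde V_h^k(s)=\sum_a\pi_h^k(a|s)\widetilde Q_h^k(s,a)$. They differ only in the constant $\alpha$ and the rule for $\pi^k$. The truncation has the property that
$$q_h^k\le y\ \text{ and }\ y\in[0,H-h+1]\quad\Longrightarrow\quad q_h^k\le\widetilde Q_h^k\le y. \tag{1}$$

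For the analysis, put $n=\max\{1,N\}$ and $\widehat P(s')=N(s')/D$. The kernel $\widehat P$ has the true numerator and the private denominator, so it is nonnegative. On $\mathcal E$ we have
$$n\le D\le n+2E_1. \tag{2}$$

**Lemma 3.1 (Private backup).** *For each $h$, let $\mathcal V_h$ be the convex hull of at most $m$ non-random vectors in $[0,H-1]^S$. Suppose $\alpha\ge H\sqrt{L+\ln m}$. On $\mathcal E$, outside an event of probability at most $\delta/2$,*
$$\Big|\,\widetilde c_h^k+\widetilde P_h^kf-\big(c_h+P_hv+\widehat P_h^k(f-v)\big)\Big|\le\beta_h^k$$
*for all $(k,h,s,a)$, all $v\in\mathcal V_h$ and all $f\in[0,H]^S$.*

The sampling error is paid at the reference vector $v$, and the privacy noise is paid at the vector $f$ being backed up. For PO we take $v=f$, and for VI we take $v=V_{h+1}^*$.

**Lemma 3.2 (Sum of bonuses).** *On $\mathcal E$, outside an event of probability at most $\delta/4$,*
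$$\sum_{k,h}\langle w_h^k,1/n_h^k\rangle\le6SAHL,\qquad \sum_{k,h}\langle w_h^k,\beta_h^k\rangle\le B:=\alpha\sqrt{6SAHTL}+6SAHL\,\Gamma .$$

**Private-UCB-PO algorithm.** The bonus of CZ is obtained with $\alpha=\sqrt{2L}+H\sqrt{4S\ln(6SAT/\delta)}$. The first policy is uniform, and
$$\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\,e^{-\eta\widetilde Q_h^k(s,a)},\qquad\eta=\sqrt{2\ln A/(H^2K)} .$$

**Theorem 3.3 (Regret of Private-UCB-PO).** *Under Assumption 1, with probability at least $1-2\delta$,*
$$\mathcal R(T)\le2B+\sqrt{2H^3T\ln A}=\widetilde O\Big(\sqrt{S^2AH^3T}+SAH^2E_1+S^2AH^2E_2\Big).$$
*Running the algorithm and the Privatizer at level $\delta/2$ gives the corresponding bound with probability at least $1-\delta$.*

**Remark 3.4 (Comparison with the original).** This is Theorem 3.2 of CZ without its additive term $\sqrt{S^3A^2H^4}$. The rescaling of $\delta$ is implicit in their statement too: Assumption 1 alone may spend all of $\delta$, and their proof spends $4\delta$.

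*Proof sketch.* Lemma 3.1 with $v=f$ gives $0\le c_h+P_h\widetilde V_{h+1}^k-\widetilde Q_h^k\le2\beta_h^k$. By the right inequality and Lemma 3.2, the total of $V_1^{\pi^k}-\widetilde V_1^k$ is at most $2B$. By the left inequality, the total of $\widetilde V_h^k-V_h^*$ grows by at most the regret of exponential weights at each backward step.

## 4 Private value iteration

We now apply the same two lemmas to the value-based algorithm. Proofs are in Appendix B.

**Private-UCB-VI algorithm.** The bonus of CZ is obtained with $\alpha=(H+1)\sqrt{2L}$. The policy $\pi_h^k$ picks an action minimizing $\widetilde Q_h^k(s,\cdot)$, so $\widetilde V_h^k(s)=\min_a\widetilde Q_h^k(s,a)$.

This smaller $\alpha$ suffices for the single reference vector $V_{h+1}^*$. Lemma 3.1 then leaves the term $\widehat P(V^*-\widetilde V)$. Optimism makes $V^*-\widetilde V$ nonnegative, so a one-sided comparison of $\widehat P$ with $P$ is enough. No further perturbation estimate is needed, because the numerator of $\widehat P$ contains no noise.

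**Lemma 4.1 (Domination).** *On $\mathcal E$, outside an event of probability at most $\delta/4$, for all $(k,h,s,a)$ and all $g\in[0,H-1]^S$,*
$$\widehat P_h^kg\le\Big(1+\frac1H\Big)P_hg+\frac{2SH^2L}{n_h^k}.$$

**Theorem 4.2 (Regret of Private-UCB-VI).** *Under Assumption 1, with probability at least $1-2\delta$,*
$$\mathcal R(T)\le e\,\big(2B+12S^2AH^3L^2\big)=\widetilde O\Big(\sqrt{SAH^3T}+S^2AH^3+SAH^2E_1+S^2AH^2E_2\Big).$$
*As before, running at level $\delta/2$ gives probability at least $1-\delta$.*

**Remark 4.3 (Comparison with the original).** This implies Theorem 4.2 of CZ, where the coefficient of $E_1$ is $S^2AH^2$.

**Remark 4.4 (Negative estimates).** The optimism proof of CZ (Lemma B.1) passes from $\widetilde V\le V^*$ to $\widetilde P\widetilde V\le\widetilde PV^*$. That step needs $\widetilde P\ge0$, which Assumption 1 does not ensure. Qiao and Wang (2023) note that these estimates need not be distributions, and post-process the counts with a linear program. Our induction runs through $\widehat P$, so the algorithm needs no change.

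## 5 Regret guarantees under JDP and LDP

It remains to supply Privatizers. Let $x^k$ be the vector of increments of all counters in episode $k$, and fix a family of intervals of episodes. When an interval $I$ ends, release
$$z_I=\sum_{k\in I}x^k+\text{independent Laplace noise of scale }b\text{ in each coordinate}.$$
The private counts for episode $k$ are the sum of $z_I$ over a fixed partition of $\{1,\dots,k-1\}$ into at most $r$ intervals of the family.

- The **Central-Privatizer** is the binary mechanism of Chan et al. (2010). It uses dyadic intervals, with $r=1+\lfloor\log_2K\rfloor$ and $b=6Hr/\varepsilon$.
- The **Local-Privatizer** uses singletons, with $r=K$ and $b=6H/\varepsilon$. Each user adds her own noise.

CZ use the constant $3$ in place of $6$. We take $6$ because replacing a trajectory both removes and adds counts. The rates are unaffected.

**Lemma 5.1 (Properties of the Privatizers).** *Both Privatizers satisfy Assumption 1 with $E_1=E_2=b\sqrt{2r}\,\ln(17S^2AT/\delta)$. The Local-Privatizer is $\varepsilon$-LDP. With the Central-Privatizer, both algorithms are $\varepsilon$-JDP.*

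Substituting these values into Theorems 3.3 and 4.2 gives the following.

**Corollary 5.2 (Regret under JDP and LDP).** *Let $\Lambda=S^2AH^3/\varepsilon$ for the Central-Privatizer and $\Lambda=S^2A\sqrt{H^5T}/\varepsilon$ for the Local-Privatizer. Run at level $\delta/2$, each algorithm satisfies its bound below with probability at least $1-\delta$:*
$$\mathcal R^{\rm PO}(T)=\widetilde O\big(\sqrt{S^2AH^3T}+\Lambda\big),\qquad \mathcal R^{\rm VI}(T)=\widetilde O\big(\sqrt{SAH^3T}+S^2AH^3+\Lambda\big).$$

The term $S^2AH^3$ appears in the VI theorem of CZ and is suppressed in their corollaries. It is at most $\Lambda$ when $\varepsilon\le1$.

## 6 Conclusions

The regret theorems for private PO and VI follow from one estimate for a noisy backup and one telescoping product, together with a binomial moment for VI. The inverse-count bound in Lemma 3.2 holds for any sequence of policies, so it can also replace the corresponding step in other tabular analyses.

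# Appendix

## A Proofs for Section 3

We use Hoeffding's (1963) inequality: a sum of $j$ independent variables with values in $[0,H]$ differs from its mean by more than $\alpha\sqrt j$ with probability at most $2e^{-2\alpha^2/H^2}$.

**Proof of Lemma 3.1.** Fix $(h,s,a)$, one of the vectors $v$ generating $\mathcal V_h$, and $1\le j\le K$. Along the list of $(h,s,a)$, the variables "cost $+\,v(\text{next state})$" are i.i.d. in $[0,H]$ with mean $c+Pv$. Hoeffding's bound for the first $j$ of them fails with probability at most $2e^{-L}/m$. There are at most $mSAT$ such choices. So, outside an event of probability at most $\delta/2$, the quantity
$$M(v):=C+\sum_{s'}N(s')v(s')-n\,(c+Pv)$$
satisfies $|M(v)|\le\alpha\sqrt n$ for every $(k,h,s,a)$ and every generator $v$. This includes the case $N=0$, where $|M(v)|\le H\le\alpha$. Since $M$ is affine, the bound holds on all of $\mathcal V_h$.

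By the definitions of $\widetilde c$, $\widetilde P$ and $\widehat P$,
$$D\Big[\widetilde c+\widetilde Pf-c-Pv-\widehat P(f-v)\Big]=M(v)+(\widetilde C-C)+\sum_{s'}\big(\widetilde N(s')-N(s')\big)f(s')-(D-n)(c+Pv).$$
On $\mathcal E$, by (2), the right side has absolute value at most $\alpha\sqrt D+E_1+SHE_2+2HE_1\le D\beta$. ∎

**Proof of Lemma 3.2.** Fix $h$, and let $(s_h^k,a_h^k)$ be the pair visited at step $h$ of episode $k$. Put
$$X_k=\frac1{N_h^k(s_h^k,a_h^k)+2},\qquad \mu_k=\mathbb E[X_k\mid\mathcal F_{k-1}]=\Big\langle w_h^k,\frac1{N_h^k+2}\Big\rangle,\qquad Z=\prod_{k=1}^K\frac{1-X_k}{1-\mu_k}.$$
Each factor of $Z$ is positive with conditional mean one, so $\mathbb EZ=1$. A pair visited $j$ times in total contributes $\frac12\cdot\frac23\cdots\frac j{j+1}=\frac1{j+1}$ to the numerator. Since $1-\mu_k\le e^{-\mu_k}$,
$$Z\ge(K+1)^{-SA}\exp\Big(\sum_k\mu_k\Big).$$
By Markov's inequality, $Z\le4H/\delta$ except with probability $\delta/(4H)$. In that case
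$$\sum_k\mu_k\le SA\ln(K+1)+\ln(4H/\delta)\le2SAL .$$
A union bound over $h$ and the inequality $1/n\le3/(N+2)$ give the first claim.

On $\mathcal E$, (2) gives $\beta\le\alpha/\sqrt n+\Gamma/n$. The weights $w_h^k$ have total mass $T$, so Cauchy–Schwarz gives $\sum_{k,h}\langle w_h^k,1/\sqrt{n_h^k}\rangle\le\sqrt{T\cdot6SAHL}$. The second claim follows. ∎

Both theorems use the following notation. Let $\Delta_h^k=V_h^{\pi^k}-\widetilde V_h^k$ and $d_h^k=\langle w_h^k,Q_h^{\pi^k}-\widetilde Q_h^k\rangle$, with $d_{H+1}^k=0$. Both value functions are $\pi^k$-averages of their $Q$-functions, so $d_h^k$ is the mean of $\Delta_h^k$ at step $h$ under $\pi^k$. Hence
$$d_1^k=\Delta_1^k(s_1),\qquad d_{h+1}^k=\langle w_h^k,P_h\Delta_{h+1}^k\rangle. \tag{3}$$

**Proof of Theorem 3.3.** Assume $A\ge2$, since otherwise the regret is zero. Take $\mathcal V_h=[0,H-1]^S$ and $m=2^S$ in Lemma 3.1. This is allowed because $\alpha^2\ge4H^2SL\ge H^2(L+S\ln2)$. With probability at least $1-2\delta$, the conclusions of Lemmas 3.1 and 3.2 both hold. Choosing $v=f=\widetilde V_{h+1}^k$ and applying (1) with $y=c_h+P_h\widetilde V_{h+1}^k$ gives
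$$0\le c_h+P_h\widetilde V_{h+1}^k-\widetilde Q_h^k\le2\beta_h^k. \tag{4}$$

*Policy evaluation.* The right inequality of (4) says that $Q_h^{\pi^k}-\widetilde Q_h^k\le P_h\Delta_{h+1}^k+2\beta_h^k$. By (3), $d_h^k\le d_{h+1}^k+2\langle w_h^k,\beta_h^k\rangle$. Lemma 3.2 then gives $\sum_k\Delta_1^k(s_1)\le2B$.

*Policy improvement.* Fix $(h,s)$ and an optimal action $a^*$ there. We use the standard exponential weights argument (Freund and Schapire, 1997). The normalizers of the policy update telescope, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Therefore
$$\frac1Ae^{-\eta\sum_k\widetilde Q_h^k(s,a^*)}\le\prod_k\sum_a\pi_h^k(a|s)e^{-\eta\widetilde Q_h^k(s,a)}\le\exp\Big(-\eta\sum_k\widetilde V_h^k(s)+\frac{\eta^2H^2K}2\Big).$$
Taking logarithms gives $\sum_k\widetilde V_h^k(s)\le\sum_k\widetilde Q_h^k(s,a^*)+\rho$, where $\rho=H\sqrt{2K\ln A}$. Put $G_h=\sum_k(\widetilde V_h^k-V_h^*)$. By the left inequality of (4),
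$$G_h(s)\le\rho+\sum_k(\widetilde Q_h^k-Q_h^*)(s,a^*)\le\rho+P_hG_{h+1}(s,a^*).$$
Since $G_{H+1}=0$, we get $G_1\le H\rho=\sqrt{2H^3T\ln A}$. The theorem follows from $\mathcal R(T)=\sum_k\Delta_1^k(s_1)+G_1(s_1)$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** Fix $(h,s,a,s')$ and $1\le j\le K$. Let $p=P_h(s'|s,a)$, and let $Y$ count the occurrences of $s'$ among the first $j$ entries of the list. Since $e^{1/(H+1)}\le1+1/H$,
$$\mathbb E\,e^{Y/(H+1)}\le\mathbb E\,(1+1/H)^Y=(1+p/H)^j\le e^{jp/H}.$$
By Markov's inequality, $Y\le(1+1/H)jp+2(H+1)L$ except with probability $e^{-2L}$. The union bound costs $S^2ATe^{-2L}\le\delta/4$. Outside this event,
$$N(s')\le(1+1/H)\,N\,P(s')+2(H+1)L$$
for all indices, the case $N=0$ being trivial. Multiply by $g(s')/D$, sum over $s'$, and use $N\le n\le D$ and $(H+1)(H-1)\le H^2$. ∎

**Proof of Theorem 4.2.** Take $\mathcal V_h=\{V_{h+1}^*\}$ and $m=1$ in Lemma 3.1. With probability at least $1-2\delta$, the conclusions of Lemmas 3.1, 3.2 and 4.1 all hold.

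*Optimism.* Fix $k$ and put $g_h=V_h^*-\widetilde V_h^k$. Lemma 3.1 with $v=V_{h+1}^*$ and $f=\widetilde V_{h+1}^k$ reads
$$\widehat P_h^kg_{h+1}\le Q_h^*-q_h^k\le\widehat P_h^kg_{h+1}+2\beta_h^k .$$
If $g_{h+1}\ge0$, the left side is nonnegative, and (1) with $y=Q_h^*$ gives
$$0\le Q_h^*-\widetilde Q_h^k\le\widehat P_h^kg_{h+1}+2\beta_h^k. \tag{5}$$
Minimizing $\widetilde Q_h^k\le Q_h^*$ over actions then gives $g_h\ge0$. Since $g_{H+1}=0$, induction shows that (5) and $0\le g_h\le H-h+1$ hold for every $h$.

*Recursion.* Add $Q_h^{\pi^k}-Q_h^*=P_h(V_{h+1}^{\pi^k}-V_{h+1}^*)\ge0$ to (5), and apply Lemma 4.1 to $g_{h+1}$. This gives
$$Q_h^{\pi^k}-\widetilde Q_h^k\le\Big(1+\frac1H\Big)P_h\Delta_{h+1}^k+2\beta_h^k+\frac{2SH^2L}{n_h^k}.$$
Average against $w_h^k$ and unroll by (3), using $(1+1/H)^H\le e$. Together with $g_1\ge0$ and Lemma 3.2, we obtain
$$\mathcal R(T)\le\sum_kd_1^k\le e\sum_{k,h}\Big\langle w_h^k,\,2\beta_h^k+\frac{2SH^2L}{n_h^k}\Big\rangle\le e\,\big(2B+12S^2AH^3L^2\big).\qquad∎$$

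## C Proofs for Section 5

**Proof of Lemma 5.1.** *Accuracy.* Let $t=1/(b\sqrt{2r})$. A Laplace variable $\xi$ of scale $b$ satisfies $\mathbb Ee^{\pm t\xi}=(1-\frac1{2r})^{-1}\le e^{1/r}$. Each count error is a sum of at most $r$ independent such variables. By Markov's inequality, its absolute value exceeds $u/t$ with probability at most $2e^{1-u}$. There are at most $3S^2AT$ counts, so $u=\ln(17S^2AT/\delta)$ suffices.

*Privacy.* Every trajectory has $\|x^k\|_1\le3H$, so replacing it moves $x^k$ by at most $6H$ in $\ell_1$. Such a shift changes the noise density $\varphi(y)\propto e^{-\|y\|_1/b}$ by a factor of at most $e^{6H/b}$. For the Local-Privatizer this factor is $e^\varepsilon$, which proves LDP.

For JDP we use the billboard argument of Hsu et al. (2016). Condition on the agent's own random choices. Then $x^j$ and the actions given to the $j$-th user $u_j$ are functions of $u_j$ and of the releases made before episode $j$. The releases $z=(z_I)$ therefore have joint density
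$$\prod_I\varphi\Big(z_I-\sum_{j\in I}x^j(z,u_j)\Big).$$
For fixed $z$, replacing $u_k$ affects only the factors with $k\in I$. There are at most $r$ of these, and each changes by a factor of at most $e^{\varepsilon/r}$. The two laws of $z$ are thus $\varepsilon$-close. The actions given to the other users are the same function of $z$ in both cases, which proves JDP. ∎
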